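\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\col}{\mathit{col}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Down}{\mathit{Down}}

\title{Self-Solving Formats of Games over\\ Counters, Stacks and Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pushdown parity games have pushdown winning strategies. For some other types of machine this correspondence fails, because a strategy needs a test on its store that the machine does not have. Adding the test also enlarges the class of games. We ask for which stores every finite set of tests extends to a finite set of tests, not necessarily computable, for which the correspondence holds. When the store is a finitely generated group and the games are safety games, this is possible exactly if the group is amenable or has more than one end. For parity games we prove the same criterion for all groups except amenable groups of superpolynomial growth. In particular, the extension is possible for any number of integer counters and for a stack, but not for a stack together with a counter. We also show that every finitely labeled binary tree acquires the MSO selection property after the addition of one suitable predicate.
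\end{abstract}

\section{Introduction}

A reactive system is commonly modeled as a game of infinite duration. A controller (Player~0) and its environment (Player~1) choose letters, and a specification says which sequences of letters are correct. \emph{Church's Problem} \cite{Church} asks for a machine that implements a winning strategy. For finite-state specifications the answer is classical.

\begin{theorem}[B\"uchi, Landweber \cite{BL}]
If the winning condition is recognized by a finite $\omega$-automaton, then one of the players has a winning strategy implemented by a finite automaton.
\end{theorem}

Here specification and solution have the same \emph{format}. Walukiewicz \cite{Wal} proved the analogous result for pushdown parity games. Fridman \cite{Fri} extended it to realtime, visibly pushdown and one-counter parity games, and refuted it for blind one-counter and visibly one-counter games. He asked for the abstract reasons behind this behavior.

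In both of his counterexamples the strategy lacks a test. It has to know whether the counter is $0$ in the first, and whether it is $2$ in the second. The obvious repair is to add the missing test to the format. But the test then becomes available to specifications as well, and the new games may call for further tests. Can this process be closed off with finitely many tests? If this is possible for every finite initial set of tests, we call the store \emph{completable}.

In this paper we show that completability is governed by the geometry of the store. We consider stores given by finitely generated groups. For instance, $\mathbb Z^k$ is a set of $k$ counters, and a free group is a kind of stack. For safety games, a group fails to be completable exactly if it is nonamenable and has one end. For parity games the same holds, except that we do not settle all amenable groups of superpolynomial growth. The added tests are arbitrary predicates, and in general they cannot be computable.

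The obstruction is self-reference. In a one-ended nonamenable store, the test values at arbitrary contents can be wired to one place. A single game can then evaluate every candidate strategy and demand the opposite move. In the other cases the store has small cuts. We use these cuts to write winning strategies into a test, in such a way that they remain winning although the games can read that test. The dividing line is therefore not computing power. Two counters are Turing complete, and so is a stack with a counter, but only the former store is completable.

Church's Problem with additional predicates was studied over the natural numbers by Rabinovich \cite{Rab}. Drucker and Rabinovich \cite{DR} derive definable winning strategies from the \emph{selection property}, which says that every satisfiable formula of monadic second-order logic (MSO) has a definable solution. Effective selection is known for trees generated by recursion schemes \cite{BCOS}. On the other hand, there is a labeled binary tree with a game that has no MSO-definable winning strategy \cite{CLNW}. We show that one extra predicate always yields selection, even for the formulas that mention this predicate.

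Two works from other areas are close to our methods. Balliu et al.\ \cite{Adv} encode solutions of locally checkable problems as sparse advice in graphs of subexponential growth, by recording the solution only on the borders of clusters. We use this idea for amenable groups. Our additional difficulty is that one labeling must serve infinitely many problems, each of which depends on the labeling itself. Barbieri, Sablik and Salo \cite{BSS} use nonamenability to give each group element a private infinite path, and we borrow this device for the negative result. Amenability and infinitely many ends are also obstructions to their notion of self-simulation in symbolic dynamics. Their dividing line is different: the product of a nonabelian free group with $\mathbb Z$ is neither self-simulable nor completable.

Section~\ref{prelim} gives the definitions and the results. Section~\ref{tools} develops tools for changing a test while preserving a win. Section~\ref{proofs} proves the theorems, and Section~\ref{concl} says what remains open.

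\section{Preliminaries and Main Result}\label{prelim}

We write $[m]=\{0,\dots,m-1\}$. A \emph{labeling} is a map into a finite set, and sets of labelings carry the product topology. We use two standard theorems throughout. Parity games with finitely many priorities, on arbitrary graphs, are determined, and each player has one positional strategy that wins from his whole winning region \cite{EJ,GTW}. By Hall's theorem, a possibly infinite family of finite sets has distinct representatives if any $n$ of its members together contain at least $n$ elements \cite{Hall}.

\subsubsection*{Stores, Formats, Games}

Let $G$ be a group generated by a finite set $I=I^{-1}$ of \emph{instructions}. Its Cayley graph has the edges $\{v,vi\}$ for $v\in G$ and $i\in I$.

\begin{definition}
A \emph{store} is a set $V\subseteq G$ of \emph{contents} that contains $1$ and induces a connected subgraph. Instruction $i$ is \emph{enabled} at $v$ if $vi\in V$. A \emph{test} is a labeling $\lambda\colon V\to\Lambda$, and a \emph{format} is a pair $(V,\lambda)$. A test $\lambda'$ \emph{refines} $\lambda$ if $\lambda'(v)$ determines $\lambda(v)$.
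\end{definition}

Thus one labeling collects finitely many binary tests. Examples of stores are $G$ itself, the counter $\mathbb N\subseteq\mathbb Z$, the stack $\{0,1\}^*$ inside the free group on two letters, and the product $\{0,1\}^*\times\mathbb N$. The top of a stack is on the right.

\begin{definition}
A \emph{parity game of format} $(V,\lambda)$ consists of a finite state set $Q=Q_0\mathbin{\dot\cup}Q_1$, a state $q_{in}$, a finite alphabet $\Sigma$, priorities $\col\colon Q\to\mathbb N$, and a partial function $\delta\colon Q\times\Lambda\times\Sigma\to Q\times(I\cup\{1\})$.

Play starts at $(q_{in},1)$. At a position $(q,v)$ with $q\in Q_j$, Player~$j$ chooses a letter $a$ such that $\delta(q,\lambda(v),a)=(q',i)$ and $vi\in V$. The next position is $(q',vi)$. A player who cannot move loses. Player~0 wins an infinite play if the least priority seen infinitely often is even. In a \emph{safety game} all priorities are $0$.
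\end{definition}

We say that the position $(q,v)$ lies \emph{over} $v$. A \emph{strategy of format} $(V,\lambda)$ is a deterministic finite automaton with its own copy of the store, initially $1$. It reads the letters of the play and outputs those of its player. Between two letters it may take any finite number of steps. In each step it sees the test value of its current content and may execute an instruction. To be winning, it must in particular never diverge or attempt a disabled instruction.

\begin{definition}
A format is \emph{self-solving} for parity (safety) games if in every parity (safety) game of this format one player has a winning strategy of this format. A store $V$ is \emph{completable} for parity (safety) games if every test has a refinement $\lambda'$ such that $(V,\lambda')$ is self-solving for these games.
\end{definition}

A \emph{certificate} for Player~$j$ is a set $W$ of positions containing the initial one, together with a move at each position of $W$ that belongs to him. These moves and all moves of the opponent are called \emph{consistent}. We require that consistent moves from $W$ lead into $W$, and that Player~$j$ wins every infinite consistent path in $W$. By positional determinacy, every game has a certificate. We regard it as a labeling of $V$: the label of $v$ names the player and describes the positions over $v$.

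A labeling $Y$ is \emph{local} for $\lambda$ if, for some $r$, the value $Y(v)$ is determined by the partial map $u\mapsto\lambda(vu)$ on the instruction words $u$ of length at most $r$ that can be executed from $v$. Suppose that $\lambda$ reveals the enabled instructions. Then a local certificate gives a winning strategy of format $(V,\lambda)$. The automaton follows the position of the game, explores its neighborhood of radius $r$, returns by inverse instructions, and consults a finite table. All our positive results produce local certificates, so the strategies take boundedly many steps per letter.

\subsubsection*{Geometry of Stores and Main Result}

For a finite nonempty $F\subseteq V$, let $\partial F$ be the set of edges of the store with exactly one endpoint in $F$. The store is \emph{amenable} if $\inf_F|\partial F|/|F|=0$. Its number of \emph{ends} is the supremum of the number of infinite components of $V\setminus F$. A finitely generated group has $0$, $1$, $2$ or infinitely many ends. With $0$ ends it is finite, and with $2$ ends it has linear growth; see \cite{DK}. For parity games we use a quantitative form of amenability:
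\begin{equation}\label{star}
\inf_F\frac{|\partial F|\,\log(2|F|)}{|F|}=0. \tag{$*$}
\end{equation}
Groups of polynomial growth satisfy \eqref{star}. Indeed, if the balls $B_r$ have size $O(r^d)$, then $|B_{r+1}|\le(1+(d+1)/r)|B_r|$ for infinitely many $r$, and these balls witness the condition.

\begin{theorem}\label{safety}
A finitely generated group is completable for safety games if and only if it is amenable or has more than one end.
\end{theorem}

\begin{theorem}\label{parity}
Let $G$ be a finitely generated group.
\begin{enumerate}
\item If $G$ has more than one end or satisfies \eqref{star}, then it is completable for parity games. This includes all groups of polynomial growth.
\item If $G$ is nonamenable and has one end, then it is not completable for parity games.
\end{enumerate}
\end{theorem}

The \emph{graph group} of a finite graph has a generator for each vertex, and the only relations say that adjacent generators commute. Among these groups are all stores built from integer counters by direct and free products. A complete graph gives $\mathbb Z^k$, and a disconnected graph gives infinitely many ends. Every other graph gives a one-ended group with a nonabelian free subgroup.

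\begin{corollary}
A graph group is completable for parity games if and only if its graph is complete or disconnected.
\end{corollary}

For the ordinary stack, one binary test suffices, and it handles all of MSO. We identify sets with their characteristic functions.

\begin{theorem}\label{stack}
For every labeling $\lambda$ of the binary tree $\{0,1\}^*$ there is a set $U\subseteq\{0,1\}^*$ with the following properties.
\begin{enumerate}
\item The format $(\{0,1\}^*,(\lambda,U))$ is self-solving for parity games.
\item If an MSO formula $\varphi(Y)$ is satisfiable in the tree expanded by $\lambda$ and $U$, then it has a solution of the form
\[ Y=\{v : \theta(U(v1),U(v10),\dots,U(v10^r))=1\} \]
for some $r$ and some Boolean function $\theta$. In particular, this expansion has the selection property.
\end{enumerate}
\end{theorem}

In contrast, no refinement of the usual tests on $\{0,1\}^*\times\mathbb N$ is self-solving (Remark~\ref{usual}).

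\subsubsection*{Branching Stores and Tree Automata}

\begin{definition}\label{branching}
A store is \emph{branching} if it is partitioned into possibly infinite \emph{pieces} $P_t$, indexed by the nodes of a rooted tree $T$, and the following holds for some constant $b$.
\begin{enumerate}
\item Every edge lies within a piece or joins a piece to its parent piece. At most $b$ edges join any piece to its parent.
\item $T$ contains a family of pairwise disjoint infinite downward paths, called \emph{rays}. Each node $t$ on a ray has a designated \emph{cell} $c(t)\in P_t$, and consecutive cells have distance at most $b$.
\item Every $v\in P_t$ is assigned a ray that \emph{serves} it. This ray starts at a child of $t$, and its first cell has distance at most $b$ from $v$.
\end{enumerate}
\end{definition}

A ray serves boundedly many contents, and we fix an order on them. The stack is branching: its pieces are singletons, and $v$ is served by the ray $v1,v10,v100,\dots$

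A \emph{tree automaton} over a branching store has finitely many states with priorities, an initial state, and for each node $t$ an arbitrary set of transitions. A transition consists of a state for $t$, a labeling of $P_t$ over a fixed alphabet, and a state for every child of $t$. A run chooses matching transitions at all nodes, starting with the initial state. It accepts the resulting labeling of $V$ if every infinite branch satisfies the parity condition. The set of accepted labelings is called \emph{recognizable}. Recognizable sets are closed under finite unions.

An automaton is \emph{finitary} if all its priorities are $0$ and each node has finitely many transitions. Its runs, and hence its accepted labelings, form a compact set.

\section{Changing Tests while Preserving a Win}\label{tools}

We shall find large sets of local changes to a test that preserve a win. The first lemma turns any two such sets into a memory whose decoding does not depend on the sets. It is the standard existence proof for two-source dispersers; compare \cite{CG}.

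\begin{lemma}\label{disperser}
For every sufficiently large multiple $L$ of $4$ there is a map $h_L\colon\{0,1\}^L\times\{0,1\}^L\to\{0,1\}^{L/4}$ whose restriction to $S\times S'$ is surjective whenever $|S|,|S'|\ge2^{L/2}$.
\end{lemma}

\begin{proof}
Put $K=2^{L/2}$ and $R=2^{L/4}$. A random map misses some value on some product of two sets of size $K$ with probability at most $2^{2LK}R\,e^{-K^2/R}$. This is less than $1$ for large $L$.
\end{proof}

\paragraph*{Tree automata for certificates.}
Fix a branching store. The next lemma is the detour construction of Vardi \cite{Var}, used for pushdown games in \cite{KV,Fri}, with pieces in place of single nodes.

\begin{lemma}\label{recognizable}
Fix a test $\lambda\colon V\to\Lambda$ and the finite description of a parity game with test alphabet $\Lambda\times\{0,1\}$. The set of pairs $(U,Y)$ such that $Y$ is a certificate under the test $(\lambda,U)$ is recognizable.
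\end{lemma}

\begin{proof}
It suffices to treat certificates for one player. A \emph{port} of $t$ is a position over an endpoint of an edge between $P_t$ and its parent piece. It is \emph{inner} if it lies over $P_t$, and \emph{outer} otherwise. Number the at most $2b|Q|$ ports of each node. The \emph{summary} of a nonempty path from $x$ to $y$ is $(x,p,y)$, where $p$ is the least priority before the last position.

The state at $t$ says which ports of $t$ belong to $W$. It also contains a set $\Up_t$ of summaries from inner to outer ports of $t$, and a set $\Down_t$ of summaries from inner ports of the parent to inner ports of $t$. There are finitely many such states.

A transition at $t$ checks the claims about ports over $P_t$ against $Y$. It checks the conditions on the initial position and on single moves for all positions over $P_t$. It then forms a graph $\Gamma_t$. The edges of $\Gamma_t$ are the consistent moves from positions of $W$ over $P_t$, and the triples in $\Up_s$ for the children $s$ of $t$, each with its priority. The transition requires that $\Gamma_t$ has no losing infinite path, and that $\Up_t$ and all $\Down_s$ are the respective sets of summaries of paths in $\Gamma_t$.

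Finally, we require that on no branch can the sets $\Down_t$, from some node on, be chained into a losing infinite path. This is an $\omega$-regular condition on branches, so we add a deterministic parity automaton for it to the state.

A certificate is accepted by choosing for $\Up_t$ the summaries of the consistent paths in $W$ that stay in the pieces at or below $t$ until their last move. Conversely, in any run $\Up_t$ contains all these summaries, by induction on the length of the path. Suppose that an accepting run admitted a losing infinite consistent path in $W$. If the path visits some piece infinitely often, take such a piece $P_t$ of least depth. A suffix of the path then gives a losing path in $\Gamma_t$. Otherwise, start at the highest visited piece and repeatedly follow the last move out of the current piece. This gives a branch with a losing chain of $\Down$ summaries. Both are excluded.
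\end{proof}

\paragraph*{Building runs from the top down.}
A nondeterministic automaton may need to know its whole input before choosing a run. The next lemma shows that an automaton that accepts all choices can work from the top down if it may discard all but a fixed fraction of them.

Partition $T$ into finite connected \emph{patches}. Suppose that each labeling of the pieces of a patch $H$ has a \emph{value} in a finite nonempty set $\Phi_H$. A \emph{partial run} on $H$ is a matching choice of transitions at its nodes. It has an entry state and a value, and it sends an entry state to each child patch.

\begin{lemma}\label{density}
Let an automaton have $N$ states. Suppose that for every family $(f_H)\in\prod_H\Phi_H$ it accepts a labeling with these values. Then there is a set of \emph{good} pairs $(H,q)$, containing the root patch with the initial state, such that the following holds.
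\begin{enumerate}
\item For each good $(H,q)$ there is a set $S(H,q)\subseteq\Phi_H$ of size at least $|\Phi_H|/N$.
\item For each $f\in S(H,q)$ there is a partial run $\rho(H,q,f)$ with entry state $q$ and value $f$ that produces only good pairs at the child patches.
\item Every run assembled from these partial runs is accepting.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the following game between Automaton and Pathfinder. At $(H,q)$, Automaton offers a set $S\subseteq\Phi_H$ of size at least $|\Phi_H|/N$. At $(H,q,S)$, Pathfinder picks $f\in S$. At $(H,q,f)$, Automaton picks a partial run with entry state $q$ and value $f$. Pathfinder then picks a child patch, and play continues with the state sent to it. The priority of this round is the least priority passed in $H$ on the way to the child. If Automaton wins from the root, then her winning region and a positional strategy on it give the lemma.

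Suppose instead that Pathfinder has a positional winning strategy $\tau$, extended arbitrarily to all positions where he can move. Let $Z(H,q)$ be the set of values that $\tau$ picks at no position $(H,q,S)$. Then $|Z(H,q)|<|\Phi_H|/N$, since otherwise $\tau$ would have to pick from the offer $Z(H,q)$. Hence each $H$ has a value $f_H$ outside $\bigcup_qZ(H,q)$.

Take an accepting run with the values $f_H$. Automaton can follow it against $\tau$. At $(H,q)$ she offers a set from which $\tau$ picks $f_H$, and then plays the restriction of the run to $H$. She wins this play, a contradiction.
\end{proof}

\paragraph*{Interfaces of finite sets.}
Now let $V=G$. Fix a game, a test $\lambda^\circ$, and a certificate with position set $W$. After exchanging the players if necessary, it is a certificate for Player~0. We use the usual ordinal ranks \cite{EJ,Wal}. For an odd priority $p$, write $x\succ_py$ if a consistent path in $W$ has summary $(x,p,y)$. This relation has no infinite descending chain. Let $s_p$ be its rank function. Every consistent move $x\to y$ in $W$ satisfies
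\begin{equation}\label{progress}
s_p(x)\ge s_p(y)\quad\text{for all odd priorities }p\le\col(x),\quad\text{strictly if }p=\col(x).
\end{equation}

The \emph{ports} of a finite set $B\subseteq G$ are the positions over endpoints of edges in $\partial B$. An \emph{interface} for $B$ is a set of ports with a linear preorder on it for each odd priority. The \emph{true interface} consists of the ports in $W$, ordered by the functions $s_p$.

A \emph{solution} on $B$, for a given interface and a given test, consists of
\begin{itemize}
\item a set $W'$ of positions over $B$ and ports of $B$, which agrees with the interface on the ports and contains the initial position if $1\in B$;
\item a move at each position of Player~0 in $W'$ over $B$;
\item functions $s'_p\colon W'\to[\,|W'|\,]$ that induce the given preorders on the ports.
\end{itemize}
Every consistent move from a position of $W'$ over $B$ must lead into $W'$ and satisfy \eqref{progress} for the functions $s'_p$. Being a solution depends only on the test values in $B$. Under $\lambda^\circ$, every $B$ has a solution for its true interface.

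\begin{lemma}\label{glue}
Let $\lambda'$ be another test with the same alphabet. Consider solutions under $\lambda'$ for the true interfaces.
\begin{enumerate}
\item If $G$ is partitioned into finite sets and a solution is chosen on each, then together they form a certificate under $\lambda'$.
\item Suppose that $\lambda'$ differs from $\lambda^\circ$ only on pairwise disjoint finite sets $H$, each of which has a solution. Then every finite $B$ that contains or avoids each $H$ has a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
(1.) The solutions agree with $W$ on all ports, so their union is closed under consistent moves. Suppose that an infinite consistent path sees an odd priority $p$ infinitely often and no smaller priority. By \eqref{progress} it cannot stay in one part. Let $x_1,x_2,\dots$ be the positions at which it enters a new part. Both $x_j$ and $x_{j+1}$ are ports of the part entered at $x_j$. Hence $s_p(x_j)\ge s_p(x_{j+1})$, and infinitely often the inequality is strict. This is impossible for ordinals.

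(2.) Use the given solutions on the sets $H\subseteq B$, and the original certificate on the rest of $B$. Let $N$ consist of the positions of $W$ that lie over this rest, or are ports of $B$ or of some $H\subseteq B$. Represent the order of $s_p$ on $N$ by rational numbers. The solution on $H$ meets $N$ and the other solutions only in ports of $H$, where the orders agree. So the rational values extend to each solution in an order-preserving way. Renumbering them gives $s'_p$.
\end{proof}

\section{Proof of Theorems}\label{proofs}

The positive proofs have a common plan. We fix the alphabet of an additional test $U$ and enumerate all finite descriptions of games over the resulting test alphabet. We then construct decreasing nonempty compact sets of candidates for $U$. Every member of the $n$-th set gives a local certificate for the $n$-th game, and the set leaves enough freedom to continue. Any $U$ in the intersection completes the store.

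\subsubsection*{Branching Stores}

\begin{lemma}\label{fixpoint}
Let $V$ be branching. Let $R_1,R_2,\dots$ be recognizable sets of pairs $(U,Y)$ of labelings such that, for each $n$, every $U\colon V\to\{0,1\}$ occurs in a pair of $R_n$. Then there is one $U$ with the following property. For every $n$ there are a number $a_n$ and a pair $(U,Y)\in R_n$ such that the list of $Y$-values of the contents served by a ray is a function of the $U$-values of its first $a_n$ cells. The function is the same for all rays.
\end{lemma}

\begin{proof}
We construct sets $\mathcal K_0\supseteq\mathcal K_1\supseteq\cdots$ of labelings $U$, each recognized by a finitary automaton, together with numbers $a_n,m_n$ and maps $\gamma_n\colon\{0,1\}^{m_n}\to\{0,1\}$. After its first $a_n$ nodes, each ray is cut into consecutive \emph{segments} of $m_n$ nodes. The \emph{free bit} of a segment is obtained by applying $\gamma_n$ to the $U$-values of its cells. We maintain two properties.
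\begin{itemize}
\item[(i)] Every assignment of free bits to all segments is realized by some $U\in\mathcal K_n$.
\item[(ii)] For $n\ge1$, every $U\in\mathcal K_n$ satisfies the conclusion for $R_n$.
\end{itemize}
Then any member of $\bigcap_n\mathcal K_n$ proves the lemma. Let $\mathcal K_0$ consist of the labelings that vanish outside the cells, with $a_0=0$, $m_0=1$ and $\gamma_0$ the identity.

Given $\mathcal K_n$, take a product automaton for $\{(U,Y)\in R_{n+1}:U\in\mathcal K_n\}$. Extend its states so that every node of a ray carries the list of $Y$-values served by that ray. This is possible because the served contents lie in the piece just above the ray. Let $N$ be the resulting number of states. Choose $L$ as in Lemma~\ref{disperser}, so large that $N^2\le2^{L/2}$ and that all lists have distinct codes of length $L/4$.

Cut the sequence of segments on each ray into consecutive patches of $L$ segments. The value of such a patch is its word of $L$ free bits. Every other node is a patch of its own with a single value. By (i) and the hypothesis on $R_{n+1}$, Lemma~\ref{density} applies.

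Pair the patches made of segments on each ray: the first with the second, the third with the fourth, and so on. Let $(H,H')$ be a pair and let $(H,q)$ be good. For some state $q'$, at least $2^L/N^2$ of the partial runs $\rho(H,q,f)$ send $q'$ to $H'$. Let $S$ be the set of their values. Both $S$ and $S(H',q')$ have at least $2^{L/2}$ elements. So for every word $w\in\{0,1\}^{L/4}$ there are matching partial runs $\rho(H,q,f)$ and $\rho(H',q',f')$ with $h_L(f,f')=w$.

On the first pair of a ray, keep one such choice for each good $q$, where $w$ is the code of the list carried by $q$. On each later pair, keep two choices for each good $q$, where $w$ begins with $0$ and with $1$ respectively. On all other patches keep the partial runs of Lemma~\ref{density}. Let $\mathcal K_{n+1}$ be the set of labelings $U$ of the runs assembled from these choices.

This set is recognized by a finitary automaton, which inside a pair remembers the entry state and the choice made. All assembled runs are accepting. Hence $\mathcal K_{n+1}\subseteq\mathcal K_n$, and (ii) holds with $a_{n+1}=a_n+2Lm_n$. The later pairs become the new segments. Thus $m_{n+1}=2Lm_n$, and $\gamma_{n+1}$ computes the first bit of $h_L(f,f')$. Both values of this bit are available from every good entry state, so (i) follows by assembling a run from the top down.
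\end{proof}

\begin{corollary}\label{branchcomplete}
Every branching store is completable for parity games.
\end{corollary}

\begin{proof}
Refine the given test so that at $v$ it shows the enabled instructions, an instruction word of length at most $b$ leading to the first cell of the ray serving $v$, and the place of $v$ in the list of that ray. At a cell it also shows such a word leading to the next cell. Apply Lemma~\ref{fixpoint} to the sets given by Lemma~\ref{recognizable} for all games. After $U$ is added to the test, the resulting certificates are local.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stack}]
On the stack no preliminary refinement is needed, since a strategy reads the ray of $v$ by pushing $10^r$ and popping it again. Apply Lemma~\ref{fixpoint} to the sets of Lemma~\ref{recognizable} and, in addition, to the sets
\[ \{(U,Y):\varphi(Y)\lor\neg\exists Y'\,\varphi(Y')\} \]
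for all MSO formulas $\varphi$ over $\lambda$ and $U$. By Rabin's translation of MSO into nondeterministic parity tree automata \cite{GTW}, these sets are recognizable once the fixed labeling $\lambda$ is substituted. Every $U$ occurs in each of them.
\end{proof}

\subsubsection*{Groups with Infinitely Many Ends}

\begin{lemma}\label{ends}
A finitely generated group with infinitely many ends is a branching store.
\end{lemma}

\begin{proof}
Choose a ball $K$ around $1$ such that $G\setminus K$ has at least three infinite components. Let $(gK)_{g\in N}$ be a maximal family of pairwise disjoint translates. For each $g\in N$, choose two infinite components $C_g^0,C_g^1$ of $G\setminus gK$ that do not contain $1$. Call them \emph{cones}.

Let $C=C_g^i$ and $k\in N\setminus\{g\}$. The connected set $kK$ lies in $C$ or avoids $C$. In the first case, $G\setminus C$ is connected, contains $1$ and avoids $kK$, so both $C_k^j$ are properly contained in $C$. In the second case, $C\cup gK$ is connected and avoids $kK$, so each $C_k^j$ contains this set or avoids it. Hence any two cones are nested or disjoint, and $gK$ lies in exactly those cones that properly contain $C_g^i$. Each $v$ lies in finitely many cones, since a path from $1$ to $v$ meets $gK$ whenever $v\in C_g^i$.

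The cones and $G$ therefore form a rooted tree under inclusion. The piece of a node is that node minus its children. The cones $C_g^0$ and $C_g^1$ have the same parent, and its piece contains $gK$. An edge leaving $C_g^i$ ends in $gK$. It cannot also leave a smaller cone, because the translates are disjoint. This proves condition~1 of Definition~\ref{branching}. As the cell of $C_g^i$, take any of its elements adjacent to $gK$.

Let $v$ lie in the piece of a node $C$. There is a $w$ at bounded distance from $v$ with $wK\subseteq C$. For $C=G$ take $w=v$. For $C=C_g^i$, use that $C$ is infinite and connected, while at most $|K|^2$ elements $w$ satisfy $wK\cap gK\ne\emptyset$. By maximality, $wK$ meets some $kK$, and then $kK\subseteq C$. So a path of bounded length leads from $v$ into a cone below $C$. It enters a child of $C$ through some $k(v)K$. The children $C^0_{k(v)}$ and $C^1_{k(v)}$ of $C$ thus have their cells at bounded distance from $v$.

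Let the successor of a cone $C$ be $C^0_{k(c(C))}$. Start a ray at each cone $C_g^1$ and follow successors. These rays are disjoint, because only their first nodes have upper index $1$. Let $v$ be served by the ray starting at $C^1_{k(v)}$. This gives conditions~2 and~3.
\end{proof}

\subsubsection*{Amenable Groups}

We treat two cases together. For safety games, assume that $G$ is amenable and put $\ell(n)=1$. For parity games, assume \eqref{star} and put $\ell(n)=\log(2n)$. In both cases $|\partial F|\,\ell(|F|)/|F|$ can be made arbitrarily small.

For a fixed game, an interface for $B$ is described by one \emph{record} of $O(\ell(|B|))$ bits per edge of $\partial B$. The record says which positions over the two endpoints belong to the interface, and gives their ranks in the preorders. For a certificate of Player~0 in a safety game there are no preorders.

A finite group is completed by an injective test, so let $G$ be infinite. We may assume that the given test $\lambda$ distinguishes $1$ from all other contents. The additional test $U$ takes values in $\Omega=\{0,1\}^2$.

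\begin{definition}
A \emph{reservoir} consists of a set $D\subseteq G$ of \emph{sites}, a finite set $E\ni1$ with $DE=G$, and labelings $U_\beta\colon G\to\Omega$ for $\beta\in\Omega^D$, called its \emph{members}. We require:
\begin{enumerate}
\item There are pairwise disjoint sets $Z_d\subseteq dE$ such that $U_\beta$ depends on $Z_d$ only on $\beta(d)$, and does not depend on $\beta$ outside these sets.
\item One local rule, applied to $(\lambda,U_\beta)$ for any $\beta$, tells whether $v\in D$ and, if so, gives $\beta(v)$.
\end{enumerate}
\end{definition}

The members form a nonempty compact set. All labelings together form a reservoir, with $D=G$ and $E=\{1\}$. Completability therefore follows from the next lemma.

\begin{lemma}\label{reservoir}
Given a game of the kind considered and a reservoir, there is a reservoir whose members belong to the given one and each admit a local certificate for the game.
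\end{lemma}

\begin{proof}
Suppose first that the game is a safety game which Player~1 wins under some member. By K\"onig's lemma he has a finite certificate. Fix the values at the finitely many sites that affect it, remove these sites from $D$, and enlarge $E$. Since $\lambda$ detects $1$, the certificate and the removed sites are locally recognizable. In the safety case we may thus assume that Player~0 wins under every member.

\medskip\noindent\emph{Step 1: Making room.}
Let $F_1$ be finite with $|\partial F_1|\,\ell(|F_1|)/|F_1|$ sufficiently small. Since $G$ is infinite, $F_1$ is then large. Let $F_2$ be a left translate of $F_1$ disjoint from it, and put $F=F_1\cup F_2$. Choose a maximal set $D'\subseteq D$ of \emph{centers} such that the sets $cF$, $c\in D'$, are pairwise disjoint. Then $D'E'=G$ for $E'=FF^{-1}E\cup F$. Call $cF_1$ and $cF_2$ the \emph{halves} at $c$.

Let $L$ be the largest multiple of $4$ not exceeding $|F_1|/(2|E|)$. All but $O(|\partial F_1|)$ elements $v$ of a half $H$ satisfy $vE^{-1}E\subseteq H$. Each of these lies in a set $dE\subseteq H$ with $d\in D$. So $H$ contains $dE$ for at least $L$ sites $d$. Select the first $L$ of them, according to a fixed order on the elements $c^{-1}d\in F$.

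From now on, the first bit of $\beta(d)$ says whether $d\in D'$. The second bit is $0$ at all sites that were not selected. The second bits at the selected sites of $H$ form a word $f_H\in\{0,1\}^L$. The labeling on $H$ depends only on $f_H$, and outside the halves it is fixed.

For an interface $\iota$ for $H$, let $S(H,\iota)$ be the set of words $f_H$ under which $H$ has a solution for $\iota$. In the parity case we include the interfaces of both players. There are at most
\[ 2^{O(|\partial F_1|\,\ell(|F_1|))}\le2^{L/2} \]
interfaces. Hence the sets $S(H,\iota)$ of size less than $2^{L/2}$ do not cover $\{0,1\}^L$. Choose $f_H^\circ$ outside them for every $H$, and let $U^\circ$ be the resulting member.

Only now do we solve the game. Fix a certificate under $(\lambda,U^\circ)$, and let $\iota_H$ be the true interface of $H$. Since $f_H^\circ\in S(H,\iota_H)$, this set has at least $2^{L/2}$ elements. Apply Lemma~\ref{disperser} to the two halves at $c$. For every word $w_c\in\{0,1\}^{L/4}$ we can fix a pair of words from their sets $S(H,\iota_H)$ that $h_L$ maps to $w_c$.

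Each family $w=(w_c)_{c\in D'}$ thus defines a member $U[w]$ of the given reservoir. On $cF$ it depends only on $w_c$, and one local rule recovers $D'$ and all $w_c$. By Lemma~\ref{glue}(2), every finite set that contains or avoids each $cF$ has a solution under $(\lambda,U[w])$ for its true interface. The true interfaces do not depend on $w$. It remains to write enough of them into the words $w_c$.

\medskip\noindent\emph{Step 2: A partition with few cut edges.}
Assign each $v$ to a center $c$ with $v\in cE'$. Choose the center with $v\in cF$ if there is one, and otherwise minimize $c^{-1}v$ in a fixed order on $E'$. The elements assigned to $c$ form its \emph{territory}. Two centers are \emph{adjacent} if an edge joins their territories. In that case $c^{-1}c'\in E'IE'^{-1}$, so their distance is bounded by some $r$. The number $\Delta=|I||E'|^2$ bounds both the size of this set and the number of edges meeting a territory. Note that $\log\Delta=O(\log|F|)$.

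Choose another finite set $J$. Let $\kappa=O(\ell(|J||E'|))$ be a common length for the records of all sets of size at most $|J||E'|$. By our assumption on $G$, we can choose $J$ so that
\[ 2r\Delta\,|\partial J|/|J|\le1/(2\kappa). \]
For a partition of a set of centers, a \emph{cut edge} is an edge joining territories of centers in different parts. We claim that every finite $X\subseteq D'$ has a partition into parts of size at most $|J|$ with at most $|X|/(2\kappa)$ cut edges. Order $XJ^{-1}$ at random, map each $c\in X$ to the first element of $cJ^{-1}$, and take the fibers. They have size at most $|J|$. Adjacent centers $c,c'$ are separated with probability at most
\[ |cJ^{-1}\mathbin{\triangle}c'J^{-1}|/|J|\le2r|\partial J|/|J|. \]
The claim follows by taking expectations.

Exhaust $D'$ by finite sets. Partition each of them into parts of size at most $|J|$ with as few cut edges as possible. We may take the parts to be connected under adjacency. By minimality and the claim,
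\begin{equation}\label{sparse}
\text{every finite union $X$ of parts has at most $|X|/(2\kappa)$ cut edges inside it.}
\end{equation}
Each center has finitely many possible parts, so a subsequence converges to a partition of $D'$ that satisfies \eqref{sparse}. Call its parts \emph{clusters}. The union of the territories of a cluster is its \emph{block}. Blocks have bounded diameter and contain or avoid each $cF$.

\medskip\noindent\emph{Step 3: Writing the interfaces.}
A cut edge has one record for the true interface of each of its two blocks, so it carries $2\kappa$ bits. By \eqref{sparse} and Hall's theorem, all these bits can be assigned to distinct centers, each in one of the two clusters concerned. A cluster with $s$ centers is then responsible for at most $s$ bits. Only the numbers of bits matter. So we may assume that each record is split into a prefix kept by its own cluster and a suffix kept by the neighboring cluster.

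A cluster with $s$ centers must thus keep a list of $n\le2\Delta s$ words of total length at most $s$, where $n$ is determined by its block. The number of such lists is at most
\[ 2^s\binom{n+s}{s}\le\bigl(2e(2\Delta+1)\bigr)^s. \]
The list can therefore be stored with $O(\log\Delta)$ bits per center. With $O(\log\Delta)$ further bits, each center points to its parent in a rooted spanning tree of its cluster, or declares itself the root. Coordinates relative to the root fix the order of the centers and of the list. Write these data into $w_c$, and leave the last two bits of $w_c$ free. This takes $O(\log|F|)$ bits, with a constant independent of $J$. It fits into $L/4$ bits if $F_1$ was chosen large enough.

The free bits define a reservoir with sites $D'$, the set $E'$, and $Z_c=cF$. Under each of its members, a bounded neighborhood of $v$ reveals the block of $v$, the adjacent blocks and their lists. It therefore reveals the true interface of the block of $v$ and the test on that block. A solution exists by Step~1. Take the first one, in a fixed enumeration in coordinates relative to the root. All elements of the block obtain the same solution. By Lemma~\ref{glue}(1), these solutions form a certificate, and it is local.
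\end{proof}

\subsubsection*{One-Ended Nonamenable Stores}

\begin{lemma}\label{negative}
A nonamenable store with one end has a test $\lambda$ such that no refinement of $\lambda$ is self-solving for safety games.
\end{lemma}

\begin{proof}
By nonamenability, there is an $r$ such that the $r$-neighborhood of each finite $F$ has at least $2|F|$ elements. Hall's theorem gives injections $\sigma_0,\sigma_1\colon V\to V$ with disjoint images that move every content by at most $r$. The map $(j,v)\mapsto\sigma_0^j\sigma_1(v)$ is injective. As in \cite{BSS}, every $v$ thus has a private infinite \emph{track} $(\sigma_0^j\sigma_1(v))_{j\ge0}$. For $m\ge1$, $e\ge0$ and $y\in\{0,1\}$, the contents
\[ u(m,e,y)=\sigma_y\,\sigma_0^e\,\sigma_1\,\sigma_0^m\,\sigma_1(1) \]
are pairwise distinct.

The test $\lambda$ shows instruction words for $\sigma_0$, $\sigma_1$ and, where defined, their inverses. A game can then apply each of these maps in exactly $r$ forced moves, which we give to Player~1 and label by $0$. Our game for refinements with alphabet $[m]$ uses the letters $0,1$ and opens as follows. It moves to $\sigma_1\sigma_0^m\sigma_1(1)$. Player~1 applies $\sigma_0$ some number $e$ of times and stops. Player~0 then chooses a letter $y$, and the game moves to the start of the track of $u(m,e,y)$. The letters played before $y$ form a word $p(m,e)$ that depends only on $m$ and $e$.

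Let $\mathcal S_{m,0},\mathcal S_{m,1},\dots$ list all strategy automata with test alphabet $[m]$. A \emph{witness} for $(m,e,y)$ is a finite partial map $\alpha\colon V\to[m]$ with this property: if its tests are answered by $\alpha$, then $\mathcal S_{m,e}$ reads $p(m,e)$ and outputs $y$ without inspecting a content outside the domain of $\alpha$. For a given $\lambda'\colon V\to[m]$, some witness for $(m,e,y)$ agrees with $\lambda'$ exactly if $\mathcal S_{m,e}$ outputs $y$ under $\lambda'$. This holds for at most one $y$.

Enumerate all tuples $(m,e,y,\alpha)$ in which $\alpha$ is a witness. We give each tuple a finite walk, its \emph{wire}, disjoint from all earlier wires. Since the store has one end, removing the earlier wires leaves a component that contains all but finitely many contents. In this component choose an \emph{entrance} on the track of $u(m,e,y)$. For each $v$ in the domain of $\alpha$, also choose in it an \emph{exit} $\sigma_0^j\sigma_1(v)$ with $j\equiv\alpha(v)\pmod m$. Connect these contents by a finite tree within the component. The wire walks once around this tree, starting at the entrance.

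Each content is visited by at most one wire, and at most $|I|+1$ times. We let $\lambda$ mark the entrances and exits. For each visit it also shows the next instruction and the number of the ensuing visit at the next content, or the end of the wire. This completes the definition of $\lambda$, and its alphabet is finite.

Let $\lambda'\colon V\to[m]$ refine $\lambda$. After the opening, Player~1 moves along the track and may enter a wire at an entrance. Play follows the wire, and Player~0 may leave it at any exit. She loses if she never leaves. If she leaves at $\sigma_0^j\sigma_1(v)$, the game follows that track back to $v$ and counts $j$ modulo $m$. She loses if $\lambda'(v)\equiv j\pmod m$. She wins all other plays. This is a safety game of format $(V,\lambda')$.

After the opening, Player~1 can force a win exactly if some witness for $(m,e,y)$ agrees with $\lambda'$. Player~0 therefore wins the game, by choosing a $y$ that has no such witness. But $\mathcal S_{m,e}$ is not winning. After $p(m,e)$ it either gives no answer, or gives an answer for which such a witness exists.
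\end{proof}

\begin{proof}[Proof of Theorems~\ref{safety} and~\ref{parity}]
By Lemma~\ref{reservoir}, amenable groups are completable for safety games, and groups satisfying \eqref{star} are completable for parity games. The latter include the groups with two ends. Groups with infinitely many ends are covered by Lemma~\ref{ends} and Corollary~\ref{branchcomplete}. Lemma~\ref{negative} gives both negative statements.
\end{proof}

\begin{remark}\label{usual}
On $\{0,1\}^*\times\mathbb N$, the usual tests for the top symbol, the empty stack and zero can serve as $\lambda$ in Lemma~\ref{negative}. A game can perform any computation on a code held in the counter \cite{Min}, using zeros above a marker $1$ on the stack as a second counter. Let Player~1 name $e$, let Player~0 name $y$, and let Player~1 name $\alpha$. The word played before $y$ is computable from $e$ and takes the place of $p(m,e)$. The game checks that $\alpha$ is a witness, and Player~0 wins if the check fails or never ends. She then names a content $(w,n)$ in the domain of $\alpha$. The game keeps $\alpha(w,n)$ in its state, writes $w10^n$ on the stack and clears the counter. It moves the $n$ zeros into the counter and removes the marker. Player~0 loses if the test value now equals $\alpha(w,n)$. The last paragraph of the proof of Lemma~\ref{negative} applies unchanged.
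\end{remark}

\section{Conclusion}\label{concl}

We have determined the groups for which finitely many additional tests can always restore the correspondence between safety games and their strategies. The only obstruction is the combination of nonamenability and one end, which allows a game to diagonalize against all strategies of its format. For parity games we obtained the same criterion for all groups that are nonamenable or satisfy \eqref{star}, and so for all graph groups.

Parity games over amenable groups that violate \eqref{star} remain open. The difficulty is that an interface must record an order on its ports. This costs a logarithmic factor that amenability alone does not pay for.

Our results assert the existence of completions. They do not decide whether a given format is self-solving, and the strategies move their store between letters, so they are not visibly pushdown. Nor can the added tests be computable in general. With two counters and zero tests, a safety game can ask Player~0 to separate two recursively inseparable, recursively enumerable sets, whereas computable tests yield only computable strategies. It would be interesting to characterize the formats that have a computable self-solving refinement.

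\begin{thebibliography}{99}\small
\bibitem{Adv} A.~Balliu, S.~Brandt, F.~Kuhn, K.~Nowicki, D.~Olivetti, E.~Rotenberg, J.~Suomela (2024): \emph{Local advice and local decompression}. arXiv:2405.04519.
\bibitem{BSS} S.~Barbieri, M.~Sablik, V.~Salo (2021): \emph{Groups with self-simulable zero-dimensional dynamics}. arXiv:2104.05141.
\bibitem{BCOS} C.~H.~Broadbent, A.~Carayol, C.-H.~L.~Ong, O.~Serre (2020): \emph{Higher-order recursion schemes and collapsible pushdown automata: logical properties}. arXiv:2010.06366.
\bibitem{BL} J.~R.~B\"uchi, L.~H.~Landweber (1969): \emph{Solving sequential conditions by finite-state strategies}. Trans. Amer. Math. Soc. 138, 295--311.
\bibitem{CLNW} A.~Carayol, C.~L\"oding, D.~Niwi\'nski, I.~Walukiewicz (2010): \emph{Choice functions and well-orderings over the infinite binary tree}. Cent. Eur. J. Math. 8, 662--682.
\bibitem{CG} B.~Chor, O.~Goldreich (1988): \emph{Unbiased bits from sources of weak randomness and probabilistic communication complexity}. SIAM J. Comput. 17, 230--261.
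\bibitem{Church} A.~Church (1963): \emph{Logic, arithmetic, and automata}. Proc. Int. Congress of Mathematicians 1962, 23--35.
\bibitem{DR} O.~Drucker, A.~Rabinovich (2025): \emph{Synthesis of infinite state systems}. arXiv:2501.08713.
\bibitem{DK} C.~Dru\c{t}u, M.~Kapovich (2018): \emph{Geometric Group Theory}. American Mathematical Society.
\bibitem{EJ} E.~A.~Emerson, C.~S.~Jutla (1991): \emph{Tree automata, mu-calculus and determinacy}. FOCS, 368--377.
\bibitem{Fri} W.~Fridman (2010): \emph{Formats of winning strategies for six types of pushdown games}. GandALF, EPTCS 25. arXiv:1006.1415.
\bibitem{GTW} E.~Gr\"adel, W.~Thomas, T.~Wilke, eds. (2002): \emph{Automata, Logics, and Infinite Games}. LNCS 2500.
\bibitem{Hall} M.~Hall, Jr. (1948): \emph{Distinct representatives of subsets}. Bull. Amer. Math. Soc. 54, 922--926.
\bibitem{KV} O.~Kupferman, M.~Y.~Vardi (2000): \emph{An automata-theoretic approach to reasoning about infinite-state systems}. CAV, LNCS 1855, 36--52.
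\bibitem{Min} M.~L.~Minsky (1967): \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
\bibitem{Rab} A.~Rabinovich (2007): \emph{The Church synthesis problem with parameters}. Log. Methods Comput. Sci. 3(4:9).
\bibitem{Var} M.~Y.~Vardi (1998): \emph{Reasoning about the past with two-way automata}. ICALP, LNCS 1443, 628--641.
\bibitem{Wal} I.~Walukiewicz (1996): \emph{Pushdown processes: games and model checking}. CAV, LNCS 1102, 62--74.
\end{thebibliography}

\end{document}
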